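# Testing elliptical symmetry without blind spots: van der Waerden scores and Stam's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babić, Gelbgras, Hallin and Ley constructed tests of elliptical symmetry with unspecified center, each optimal against skew-elliptical alternatives at one non-Gaussian reference density. We ask whether a test of this kind can detect skewness under *every* non-Gaussian radial density. We work in fixed dimension $d\ge2$, with root-$n$ local alternatives and positive radial densities having finite variance and finite Fisher information. Under mild conditions on the reference density, each of their tests has *blind spots*: non-Gaussian radial densities under which its local power equals its level. The remedy is the one reference they must exclude, the Gaussian, applied to ranks. The van der Waerden signed-rank statistic, centered at the sample mean and studentized, has an efficacy $\eta$ satisfying
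$$1-N\ \le\ \eta\ \le\ 1-1/\mathcal I,$$
where $N$ and $\mathcal I$ are the standardized entropy power and Fisher information. The right-hand side is the best efficacy attainable when the density is known. Within a broad class of signed-rank tests, this is the only one without blind spots. Among translation-invariant tests, it is locally maximin over each class $\{N\le N_0\}$, $0<N_0<1$. Its statistic degenerates at the Gaussian, yet its asymptotic size there is at most the nominal level. A combination with it uniformly improves the efficacy of each Student-based test. All limits are pointwise in the radial density.

## 1. Introduction

### 1.1 A test that is valid everywhere need not have power everywhere

Babić, Gelbgras, Hallin and Ley [2] test ellipticity about an unspecified center against generalized skew-elliptical alternatives. For a reference radial density $f$, their test $\phi_f^\ddagger$ is optimal when $f$ is the actual radial density $g$, and remains valid when it is not. In effect, it compares the sample mean with the M-estimator of location based on $f$, in the manner of Hausman [19]. For Gaussian $f$ the two estimators coincide, so this choice is ruled out.

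The efficiencies tabulated in [2] are favorable, but they all concern Student densities $g$. In general, the noncentrality parameter of $\phi_f^\ddagger$ contains the square of a difference of two integrals, and nothing keeps that difference away from zero. It has to vanish when $g$ is Gaussian, because skewing and shifting are then indistinguishable to first order [16]. At every other $g$ there is information on skewness. Is there a choice of scores that never misses it, and how much power can be guaranteed?

### 1.2 Earlier work

(i) Sign and Wilcoxon tests of univariate symmetry centered at the sample mean were studied by Gastwirth [14] and by Bhattacharya, Gastwirth and Wright [4]. Kankainen, Taskinen and Oja [20] contrast two multivariate location estimators. Cassart [7] gives the pseudo-Gaussian test used as a benchmark in [2]. Ley and Loizidou [23] recently developed tests similar to those of [2] on the torus.

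(ii) Omnibus bootstrap tests of ellipticity are available [21, 1]. We know of no lower bound on their local power that holds across radial densities.

(iii) Chernoff and Savage [8] proved that normal scores are never less efficient than the mean for *location*. Gastwirth and Wolff [15] gave a proof by Jensen's inequality, and multivariate versions are in [18, 12]. We use an entropic form of this result. As an inequality, that form is a step in transport proofs of the logarithmic Sobolev inequality such as Cordero-Erausquin's [10], and we do not claim it as new. Its use for skewness appears to be new.

(iv) One could instead estimate the score of $g$ nonparametrically, following Bickel [5]. That route aims at full efficiency and requires smoothing parameters. Our question concerns fixed scores.

### 1.3 Goal and organization of the paper

Section 2 describes the model, in which $d\ge2$ and $g$ is positive with finite variance and finite Fisher information. Section 3 shows that, for regular $f$, the tests $\phi_f^\ddagger$ have blind spots at every value of the entropy power in $(0,1)$.

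Section 4 contains the main results. The van der Waerden test has no blind spot, and its efficacy lies between the two sides of Stam's inequality [24]. No other score in the class $\mathcal J$ defined there avoids blind spots. No translation-invariant test can guarantee more local power in terms of entropy. The test involves no smoothing parameter.

Section 5 treats the Gaussian density, where both the numerator and the denominator of the statistic tend to zero. It also shows that the Student-based tests of [2] are Pitman-inadmissible. Section 6 concludes, and all proofs are in the appendices.

## 2. Skew-elliptical alternatives and efficacies

### 2.1 The model

Fix $d\ge2$. Let $\mathcal G$ be the class of locally absolutely continuous functions $g:(0,\infty)\to(0,\infty)$ such that $p_g(z):=g(|z|)$ is a probability density on $\mathbb R^d$ with identity covariance matrix $\mathbf I$, and $p_g^{1/2}\in W^{1,2}(\mathbb R^d)$.

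Under $p_g$, the radius $r=|Z|$ has density $\tilde g$ and distribution function $G$. For the Gaussian radial density $\gamma$, these are denoted by $\chi$ and $\Psi$. Put
$$\varphi_g:=-g'/g,\qquad \langle\psi_1,\psi_2\rangle:=d^{-1}\mathrm E_g[\psi_1(r)\psi_2(r)].$$
Then $\langle r,r\rangle=\langle r,\varphi_g\rangle=1$. The standardized Fisher information and entropy power are
$$\mathcal I(g):=\langle\varphi_g,\varphi_g\rangle,\qquad N(g):=e^{-2D(g)/d},\qquad\text{where } D(g):=\int p_g\log(p_g/p_\gamma).$$
Thus $N(g)<1$ unless $g=\gamma$. Stam's inequality reads $N(g)\ge1/\mathcal I(g)$.

We observe $X_i=\theta+\Sigma^{1/2}Z_i$, $i=1,\dots,n$, where the $Z_i$ are i.i.d. with density $2p_g(z)\Pi(\lambda'z)$. The function $\Pi$ takes values in $[0,1]$, satisfies $\Pi(-x)=1-\Pi(x)$, and is continuously differentiable at $0$, with $\kappa:=2\dot\Pi(0)\ne0$. The null hypothesis is $\lambda=0$, with $\theta$, $\Sigma$ and $g$ unspecified. *Local alternatives* are of the form $\lambda=n^{-1/2}\tau_n$ with $\tau_n\to\tau$.

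### 2.2 Efficacies

We say that a test has *efficacy* $\eta(g)$ if its statistic is asymptotically $\chi^2_d$ under the null, and noncentral $\chi^2_d$ with parameter $\kappa^2|\tau|^2\eta(g)$ under local alternatives. Ratios of efficacies are Pitman efficiencies. A *blind spot* is a density $g\in\mathcal G\setminus\{\gamma\}$ with $\eta(g)=0$.

For a square-integrable score $\psi$, define
$$a:=\langle\psi,r\rangle,\qquad K:=\langle\psi,\varphi_g\rangle,\qquad b:=K-a,\qquad s^2:=\langle\psi,\psi\rangle-a^2,$$
and, when $s>0$,
$$\eta:=\frac{b^2}{b^2+s^2}.\tag{2.1}$$

In this notation, and under the assumptions of [2], the following holds.

- With specified center, the optimal efficacy is $1$ [2, Theorem 3.1].
- With unspecified center and known $g$, it is $1-1/\mathcal I(g)$ [2, Theorem 4.1].
- If $K\neq0$, the efficacy $\eta_f(g)$ of $\phi_f^\ddagger$ is (2.1) with $\psi=\varphi_f$. There $K$ is written as $d^{-1}\mathrm E_g[\varphi_f'+(d-1)\varphi_f/r]$ [2, Theorem 4.2].
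- The efficacy of the pseudo-Gaussian test vanishes exactly when $\mathrm E_gr^3=(d+1)\mathrm E_gr$ [2, Theorem 4.3].

## 3. Blind spots of the existing tests

Call a reference density $f$ allowed in [2] *regular* if $\varphi_f$ is positive, nonlinear and $C^1$ on $(0,\infty)$, and $\varphi_f+r|\varphi_f'|$ is bounded by a polynomial. Student densities are regular. Throughout, they have $\nu>2$ degrees of freedom and identity covariance.

**Theorem 3.1.**

*(i) Let $f_1,\dots,f_m$ be regular. For every $N_0\in(0,1)$, the tests $\phi^\ddagger_{f_1},\dots,\phi^\ddagger_{f_m}$ and the pseudo-Gaussian test have a common smooth blind spot $g$ with $N(g)=N_0$. They also have common smooth, strongly log-concave blind spots arbitrarily close to $\gamma$ in total variation.*

*(ii) Let $f$ and $g_0$ be Student densities, and let $g_1\in\mathcal G$ be proportional to $\exp(-cr^q)$ with $q>2$. Exactly one of the mixtures $(1-w)g_0+wg_1$, $0<w<1$, is a blind spot of $\phi_f^\ddagger$.*

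For small $N_0$, the optimal efficacy at the blind spot in (i) is at least $1-N_0$. The problem there is almost as easy as with a known center.

The proof of (ii) shows why computations under Student densities reveal nothing. The quantity $b$ is positive for all of them and negative for the light-tailed $g_1$.

## 4. Signed-rank tests: unspecified center

### 4.1 Construction

Let $\mathcal J$ be the class of continuous functions $J:[0,1)\to\mathbb R$ whose total variation on $[0,u]$ is at most $C(1-u)^{-\beta_0}$, for some $C$ and some $\beta_0<1/2$. It contains the sign and Wilcoxon scores, and the *van der Waerden score* $J_0:=\Psi^{-1}$.

For a configuration $z=(z_1,\dots,z_n)$ in $\mathbb R^d$, let $R_i$ be the rank of $|z_i|$, and put
$$W_J(z):=n^{-1/2}\sum_{i=1}^nJ\Big(\frac{R_i}{n+1}\Big)\frac{z_i}{|z_i|}.$$
Ties are broken arbitrarily and $0/0:=0$. This is a signed-rank location statistic of the type studied in [18].

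Let $\bar X$ and $\hat\Sigma$ be the sample mean and covariance matrix, the latter with divisor $n$. Set
$$\hat Z_i:=\hat\Sigma^{-1/2}(X_i-\bar X),\qquad \hat d_i:=|\hat Z_i|,\qquad \hat W:=W_J(\hat Z).$$
With $J_i:=J(R_i/(n+1))$ the scores of this configuration, define
$$\hat a:=\frac1{nd}\sum_iJ_i\hat d_i,\qquad \hat s^2:=\frac1{nd}\sum_i(J_i-\hat a\hat d_i)^2,\qquad \hat K:=e'\{W_J(\hat Z+n^{-1/2}e)-\hat W\}.$$
Here $e:=\hat W/|\hat W|$ (any unit vector if $\hat W=0$), and the shift is applied to each $\hat Z_i$. Estimating $K$ from a slope of the rank statistic is a standard idea; compare [17].

The test $\phi_J$ rejects when
$$Q_J:=\frac{|\hat W|^2}{(\hat K-\hat a)^2+\hat s^2}$$
exceeds the quantile $\chi^2_{d;1-\alpha}$. It is affine-invariant, and computing it takes two sorts.

**Theorem 4.1.** *Let $J\in\mathcal J$ and $g\in\mathcal G$, and assume that $s>0$ for the score $\psi=J\circ G$. Then $\phi_J$ has asymptotic size $\alpha$ under $g$, and its efficacy $\eta_J(g)$ is given by (2.1).*

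### 4.2 The van der Waerden test

For $J=J_0$, the score $\psi=\Psi^{-1}\circ G$ is the radial map that transports $p_g$ to the Gaussian. It is linear only when $g=\gamma$.

**Theorem 4.2.** *Let $g\in\mathcal G\setminus\{\gamma\}$ and $J=J_0$. Then $s>0$, $b>0$, and*
$$0\ <\ 1-N(g)\ \le\ 1-K^{-2}\ \le\ \eta_{J_0}(g)\ \le\ 1-\frac1{\mathcal I(g)}.$$
*In particular, $\phi_{J_0}$ has no blind spot. Its Pitman efficiency relative to the optimal test for known $g$ is at least $1-N(g)$.*

The number $K^2$ is the efficiency of van der Waerden scores relative to the mean in the location problem. So the Chernoff–Savage phenomenon has a second meaning here. An estimator that is strictly better than the mean must respond to local skewness differently from the mean. No other score in $\mathcal J$ does so at every non-Gaussian density.

**Theorem 4.3.** *If $J\in\mathcal J$ is not a multiple of $J_0$, then $\phi_J$ has smooth, strongly log-concave blind spots arbitrarily close to $\gamma$ in total variation.*

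### 4.3 Maximin optimality

The entropy bound cannot be improved, even by tests that do not use ranks. Let $\mathrm{pow}(x)$ be the probability that a noncentral $\chi^2_d$ variable with parameter $x$ exceeds $\chi^2_{d;1-\alpha}$. Fix $\theta$, $\Sigma$ and $\Pi$.

**Theorem 4.4.** *Let $0<N_0<1$ and $c>0$. Every sequence of translation-invariant tests with asymptotic size at most $\alpha$ under each non-Gaussian $g\in\mathcal G$ satisfies*
$$\inf_{g\in\mathcal G:\,N(g)\le N_0}\ \limsup_{n\to\infty}\ \inf_{|\tau|=c}\ \mathrm P_{\lambda=n^{-1/2}\tau;\,g}(\text{reject})\ \le\ \mathrm{pow}\big(\kappa^2c^2(1-N_0)\big).$$
*The test $\phi_{J_0}$ attains equality, simultaneously for all $N_0$ and $c$.*

By Theorem 3.1, the left-hand side equals $\alpha$ for each regular $\phi_f^\ddagger$, whatever $N_0$ is. The least favorable densities in Theorem 4.4 are contaminated normals, which are known to be nearly extremal in related information inequalities [11].

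### 4.4 Efficiencies under Student densities

Take $d=2$ and let $g$ be Student with $\nu$ degrees of freedom. Then $N=(1-2/\nu)e^{2/\nu}$ and $1-1/\mathcal I=8/(\nu(\nu+2))$. For $J_0$,
$$a=\tfrac\nu4\sqrt{\nu(\nu-2)}\,M(\nu/2),\qquad K=\tfrac{\nu(\nu+2)}4\sqrt{\tfrac{\nu}{\nu-2}}\,M(\nu/2+1),$$
where $M(m):=\int_0^\infty\sqrt{y(e^y-1)}\,e^{-my}dy$. The rounded values below are illustrative and are not used in any proof.

| $\nu$ | 3 | 4 | 5 | 7 | 10 | 20 |
|---|---|---|---|---|---|---|
| $1-N$ | .351 | .176 | .105 | .049 | .023 | .005 |
| $\eta_{J_0}$ | .476 | .299 | .209 | .120 | .064 | .018 |
| $1-1/\mathcal I$ | .533 | .333 | .229 | .127 | .067 | .018 |
| $\eta_{J_0}/(1-1/\mathcal I)$ | .89 | .90 | .92 | .94 | .97 | .99 |

At these densities, the single test $\phi_{J_0}$ loses at most about 11% against the test that knows $\nu$.

## 5. The Gaussian case and a uniform improvement

### 5.1 Validity at the Gaussian

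Under $g=\gamma$, the score $J_0\circ G$ equals $r$, so $b=s=0$ and Theorem 4.1 does not apply. Nevertheless, no pretest or regularization is needed.

**Theorem 5.1.** *Let $J=J_0$. Under the Gaussian null hypothesis, $|\hat W|^2/\hat s^2$ converges in distribution to $\chi^2_d$. Since $Q_{J_0}\le|\hat W|^2/\hat s^2$, the test $\phi_{J_0}$ has asymptotic size at most $\alpha$ under every $g\in\mathcal G$.*

The proof uses the slow divergence of Shapiro–Wilk-type statistics, which goes back to de Wet and Venter [13], and Bartlett's formula for conditional characteristic functions [3].

### 5.2 Keeping optimality at a Student density

Let $f$ be Student, so that $\varphi_f(r)=(\nu+d)r/(\nu-2+r^2)$. Define
$$\hat W_f:=n^{-1/2}\sum_i\varphi_f(\hat d_i)\frac{\hat Z_i}{\hat d_i},\qquad \hat b_f:=\frac1{nd}\sum_i\Big\{\varphi_f'(\hat d_i)+\frac{d-1}{\hat d_i}\varphi_f(\hat d_i)-\hat d_i\varphi_f(\hat d_i)\Big\}.$$
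Take $J=J_0$. Regress the vectors $(\varphi_f(\hat d_i))_i$ and $(J_i)_i$ on $(\hat d_i)_i$, without intercept. Let $\hat\Gamma$ be the $2\times2$ Gram matrix of the residuals, divided by $nd$. Then
$$Q_f:=|\hat W_f|^2/(\hat b_f^2+\hat\Gamma_{11})$$
is the statistic of $\phi_f^\ddagger$, computed from the sample mean and covariance.

Put $\hat v:=(\hat b_f,\hat K-\hat a)'$, $\hat w:=\hat\Gamma^{-1}\hat v$ and $\hat q:=\hat v'\hat w$. Choose $\varepsilon_n\to0$ with $n\varepsilon_n/\log n\to\infty$, and set
$$Q_f^\#:=\begin{cases}|\hat w_1\hat W_f+\hat w_2\hat W|^2/(\hat q^2+\hat q)&\text{if }\det\hat\Gamma>\varepsilon_n,\\ Q_f&\text{otherwise.}\end{cases}$$

**Theorem 5.2.** *Under the null, $Q_f^\#$ is asymptotically $\chi^2_d$ for every $g\in\mathcal G$. For $g\ne\gamma$, its efficacy is at least $\max\{\eta_f(g),\eta_{J_0}(g)\}$. Under the Gaussian null, and hence under any contiguous alternative to it, $Q_f^\#=Q_f$ with probability tending to one.*

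This test is never less efficient than $\phi_f^\ddagger$, and it is infinitely more efficient at the blind spots of the latter. Every Student-based $\phi_f^\ddagger$ is therefore Pitman-inadmissible.

## 6. Conclusion

The Gaussian score is useless for this problem when applied to Mahalanobis distances. Applied to their ranks, it is the only score in $\mathcal J$ that detects local skewness under every non-Gaussian $g\in\mathcal G$. Its guaranteed efficacy, one minus the entropy power, is the best possible.

The results are local in $\lambda$ and pointwise in $g$, and we have not studied finite-sample behavior. At the Gaussian, we have shown only that the asymptotic size of $\phi_{J_0}$ is at most $\alpha$. We make no claim on its power against skew-normal alternatives at rates slower than root-$n$.

## Appendix A: Proof of Theorem 3.1

(i) Let $w_1,\dots,w_k$ be a basis of the span of the continuous functions
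$$1,\quad r,\quad r^2,\quad r^3,\quad r\varphi_{f_j},\quad \varphi'_{f_j}+(d-1)\varphi_{f_j}/r\qquad(j\le m).$$
Suppose that $g$ gives these functions the same expectations as $\gamma$. At $\gamma$ we have $K=a>0$ for each $f_j$, and $\mathrm Er^3=(d+1)\mathrm Er$. The same then holds at $g$, so all the efficacies vanish.

By linear independence, there are $e_l\in C_c^\infty(0,\infty)$ with $\int e_lw_{l'}=\mathbf 1\{l=l'\}$. For $\epsilon<1/2$, let $k_\epsilon$ be a smooth probability density on $[1-\epsilon,1+\epsilon]$. Put
$$h_\epsilon:=k_\epsilon-\sum_le_l\int k_\epsilon w_l,\qquad \tilde g_{\epsilon,t}:=\chi+th_\epsilon.$$
The sum is bounded uniformly in $\epsilon$ and supported in a fixed compact set. Hence there is $\delta>0$ such that $\tilde g_{\epsilon,t}\ge\chi/2+tk_\epsilon$ for all $\epsilon$ and all $t\in[0,\delta]$. These radius densities define smooth elements of $\mathcal G$ with the required expectations.

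The density $\tilde g_{\epsilon,\delta}$ gives mass at least $\delta$ to an interval whose $\chi$-mass tends to zero. Thus $D(g_{\epsilon,\delta})\to\infty$ as $\epsilon\to0$. Since $t\mapsto D(g_{\epsilon,t})$ is continuous and vanishes at $0$, every $N_0\in(0,1)$ is attained.

Finally, fix $\epsilon$ with $h_\epsilon\neq0$ and let $t\downarrow0$. The log-density is then a $C^2$-small, compactly supported perturbation of the Gaussian one, so the density is strongly log-concave.

(ii) Under the probability density $d^{-1}r^2\tilde g(r)$, the function $\varphi_g/r$ has mean one. So $b=K-a$ is the covariance of $\varphi_f/r$ and $\varphi_g/r$ under that density.

The function $\varphi_f/r$ is strictly decreasing. The function $\varphi_g/r$ is strictly decreasing for $g_0$ and strictly increasing for $g_1$. Hence $b(g_0)>0>b(g_1)$.

As $b$ is affine in $g$, it vanishes at exactly one mixture. That mixture has polynomial tails, so it is not Gaussian. It belongs to $\mathcal G$ by convexity of the Fisher information, and it has $K>0$. ∎

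## Appendix B: Proof of Theorem 4.1

By affine invariance, we take $\theta=0$ and $\Sigma=\mathbf I$ from now on. Write $r_i:=|Z_i|$ and $U_i:=Z_i/r_i$. Let $P$ be the law with density $p=p_g$, let $P_n$ be the empirical measure, and put $\mathbb G_n:=\sqrt n(P_n-P)$.

Asymptotic linearity of signed-rank statistics is classical. We need a uniform version in which the scatter estimator is merely consistent.

**Lemma B.1.** *Let $M<\infty$ and $\epsilon_n\to0$, and put $W^\circ:=n^{-1/2}\sum_iJ(G(r_i))U_i$. Under the null, uniformly over $\|A-\mathbf I\|\le\epsilon_n$ and $|t|\le Mn^{-1/2}$,*
$$W_J\big(A(Z_1-t),\dots,A(Z_n-t)\big)=W^\circ-K\sqrt n\,t+o_P(1).$$

*Proof. Step 1: reduction to indicator scores.* Let $\mu:=J(0)\delta_0+dJ$, so that $J(x)=\mu([0,x))$ for $0<x<1$. We may assume $\beta_0>0$. Fix $\beta\in(\beta_0,1/2)$ and put $u_n:=n/(n+1)$. Then
$$\int(1-u)^\beta\,d|\mu|<\infty,\qquad |\mu|([0,u_n))=O(n^{\beta_0}).$$
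For $\rho\ge0$, define
$$E_{A,t,\rho}:=\{x:|A(x-t)|>\rho\},\qquad h_{A,t,\rho}(x):=\mathbf 1_{E_{A,t,\rho}}(x)\frac{A(x-t)}{|A(x-t)|},\qquad h_u:=h_{\mathbf I,0,G^{-1}(u)}.$$
These families are semialgebraic of bounded complexity. The sets thus form a VC class, and the coordinates of the functions form bounded VC-subgraph classes.

Let $\hat\rho$ be the $\lfloor(n+1)u\rfloor$-th smallest of the $|A(Z_i-t)|$, with $\hat\rho:=0$ for index zero. Let $\hat E$ and $\hat h$ be the corresponding set and function. Almost surely, no ellipsoid passes through more than $d(d+3)/2$ observations. Therefore
$$W_J=\int_{[0,u_n)}\sqrt nP_n\hat h\,d\mu(u)+O(n^{\beta_0-1/2}),\qquad P_n\hat E=1-u+O(1/n),\qquad P_n\hat E\le2(1-u).$$

Put $k(u):=d^{-1}\mathrm E[\varphi_g(r)\mathbf 1\{G(r)>u\}]$. Both $|k(u)|$ and $\mathrm E|\mathbb G_nh_u|$ are at most $C\sqrt{1-u}$. By Fubini's theorem, $K=\int k\,d\mu$ and $W^\circ=\int\mathbb G_nh_u\,d\mu$, and the contributions of $[u_n,1)$ are negligible. It remains to prove
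$$\int_{[0,u_n)}\Delta_n\,d|\mu|=o_P(1),\qquad\text{where }\ \Delta_n(u):=\sup_{A,t}\big|\sqrt nP_n\hat h-\mathbb G_nh_u+k(u)\sqrt n\,t\big|.$$

*Step 2: $\sup_u\Delta_n(u)=o_P(1)$.* Since $G$ is uniformly continuous, $\sup_\rho P|h_{A,t,\rho}-h_{\mathbf I,0,\rho}|^2\to0$ as $(A,t)\to(\mathbf I,0)$. With the Glivenko–Cantelli property, this gives $G(\hat\rho)-u=o_P(1)$, uniformly in $(u,A,t)$.

Hence $\hat h$ and $h_{A,0,\hat\rho}$ approach $h_u$ in $L^2(P)$, uniformly. By asymptotic equicontinuity, $\mathbb G_n\hat h-\mathbb G_nh_u=o_P(1)$ uniformly.

The function $h_{A,0,\rho}$ is odd and $p$ is even, so
$$Ph_{A,t,\rho}=\int h_{A,0,\rho}(x)\{p(x+t)-p(x)\}\,dx.\tag{B.1}$$
As $p\in W^{1,1}$, we have $\|p(\cdot+t)-p-t'\nabla p\|_1=o(|t|)$. Also $\nabla p(x)=-\varphi_g(|x|)\,p(x)\,x/|x|$, with $\varphi_g$ square-integrable. Thus $\sqrt nP\hat h=-k(u)\sqrt n\,t+o_P(1)$ uniformly, which proves the claim.

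*Step 3: values of $u$ near one.* We use two standard facts about VC classes.

- With probability tending to one, $PE\le2P_nE+C(\log n)/n$ for all sets $E$ in the class [6, Section 5].
- For $0<\sigma\le1$, the expected supremum of $|\mathbb G_nh|$ over the functions with $P|h|^2\le\sigma^2$ is at most $C\{\sigma\log^{1/2}(e/\sigma)+n^{-1/2}\log(e/\sigma)\}$ [9, Corollary 5.1].

On the event $\Omega_n$ of the first fact,
$$P\hat E\le\sigma^2:=\min\{1,\,C(1-u+(\log n)/n)\}.$$
As $\sigma\ge n^{-1/2}$, the bound in the second fact is at most $C\sigma^{2\beta}$.

Next, $\delta:=\|p^{1/2}(\cdot+t)-p^{1/2}\|_2\le C|t|$. The Cauchy–Schwarz inequality in (B.1) gives
$$|P\hat h|\le\delta\{2(P\hat E)^{1/2}+\delta\},$$
so $\sqrt n|P\hat h|\le C\sigma$ on $\Omega_n$. Altogether, for $u_0<1$,
$$\mathrm E\Big[\mathbf 1_{\Omega_n}\int_{(u_0,u_n)}\Delta_n\,d|\mu|\Big]\le C\int_{(u_0,1)}(1-u)^\beta\,d|\mu|+C\Big(\frac{\log n}n\Big)^\beta n^{\beta_0}.$$
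Step 2 handles $[0,u_0]$. Let $n\to\infty$ and then $u_0\to1$. ∎

*Proof of the theorem.* Apply the lemma with $A=\hat\Sigma^{-1/2}$, first at $t=\bar Z$ and then at $t=\bar Z-n^{-1/2}\hat\Sigma^{1/2}e$. This gives $\hat K=K+o_P(1)$ and
$$\hat W=n^{-1/2}\sum_i\{J(G(r_i))-Kr_i\}U_i+o_P(1).\tag{B.2}$$

Sorting is a contraction in $\ell^2$, and $n^{-1}\sum_i(\hat d_i-r_i)^2=o_P(1)$. Hence $u\mapsto\hat d_{(\lceil nu\rceil)}$ converges in probability to $G^{-1}$ in $L^2(0,1)$. By dominated convergence, $u\mapsto J(\lceil nu\rceil/(n+1))$ converges to $J$ in the same space. So $\hat a$ and $\hat s$ are consistent for $a$ and $s$.

The summands in (B.2) have covariance $(b^2+s^2)\mathbf I$, which yields the null distribution.

The variables $\xi_i:=2\Pi(n^{-1/2}\tau_n'Z_i)-1$ are centered under the null. Since $|2\Pi(x)-1|\le C|x|$, dominated convergence gives $n\mathrm E(\xi_1-\kappa n^{-1/2}\tau'Z_1)^2\to0$. The log-likelihood ratio is therefore
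$$\sum_i\log(1+\xi_i)=\kappa n^{-1/2}\sum_i\tau'Z_i-\tfrac12\kappa^2|\tau|^2+o_P(1).$$
Its limiting covariance with $\hat W$ is $-\kappa b\tau$. Le Cam's third lemma gives the noncentrality parameter $\kappa^2|\tau|^2b^2/(b^2+s^2)$. ∎

## Appendix C: Proofs of Theorems 4.2–4.4

### Proof of Theorem 4.2

Let $S:=\Psi^{-1}\circ G$. It is increasing and $C^1$, and $S(r)$ has density $\chi$. Thus $\langle S,S\rangle=1$ and $s^2=1-a^2$. Moreover $0<a<1$, because $a=1$ would force $S(r)=r$ and $g=\gamma$.

The identity $\chi(S)S'=\tilde g$ can be written as
$$j(r):=S'(r)\{S(r)/r\}^{d-1}=g(r)/\gamma(S(r)).$$
Since $\mathrm ES^2=\mathrm Er^2$, it follows that $\mathrm E\log j=D(g)$.

For $0<\epsilon<R$, integration by parts gives
$$\int_\epsilon^R\Big\{S'+(d-1)\frac Sr\Big\}\tilde g\ \le\ \int_\epsilon^RS\varphi_g\tilde g+S(R)\tilde g(R).$$
Both $S\tilde g$ and $S\varphi_g\tilde g$ are integrable. Let $\epsilon\to0$, and let $R\to\infty$ along a sequence on which $S\tilde g\to0$. The arithmetic–geometric mean inequality and Jensen's inequality then yield
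$$K\ \ge\ d^{-1}\mathrm E\Big[S'+(d-1)\frac Sr\Big]\ \ge\ \mathrm Ej^{1/d}\ \ge\ e^{D(g)/d}=N(g)^{-1/2}>1.$$
In particular $b=K-a>0$. Next,
$$b^2+s^2=K^2-2aK+1=(aK-1)^2+K^2s^2\ \ge\ K^2s^2.$$
Hence $1-\eta_{J_0}=s^2/(b^2+s^2)\le K^{-2}\le N(g)$.

For the upper bound, put $\zeta:=Kr-S$. Then $\langle\zeta,\varphi_g\rangle=0$ and $\langle\zeta,\zeta\rangle=b^2+s^2$. So $b=\langle\zeta,r-\varphi_g/\mathcal I\rangle$. The function $r-\varphi_g/\mathcal I$ has squared norm $1-1/\mathcal I$, and the Cauchy–Schwarz inequality concludes. ∎

### Proof of Theorem 4.3

Let $H$ be the space of functions $h\in C_c^\infty(0,\infty)$ with $\int h\chi=\int r^2h\chi=0$. For $h\in H$ with small $C^2$ norm, $g_h:=\gamma(1+h)$ belongs to $\mathcal G$ and is strongly log-concave. Since $(\varphi_{g_h}-r)g_h=-\gamma h'$,
$$b(g_h)=-d^{-1}\int J(G_h)\,h'\chi.$$
By continuity of $J$, as $t\to0$,
$$b(g_{th})=-td^{-1}L(h)+o(t),\qquad\text{where } L(h):=\int J(\Psi)h'\chi.$$

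Suppose that $L$ vanishes on $H$. Then the distributional derivative of $J(\Psi)\chi$ is a linear combination of $\chi$ and $(d-r^2)\chi=(r\chi)'$. Hence
$$J(\Psi)\chi=c_0+c_1\Psi+c_2r\chi.$$
Letting $r\to0$ gives $c_0=0$, as $d\ge2$. Letting $r\to\infty$ gives $c_1=0$, as $|J(u)|\le C(1-u)^{-1/2}$. So $J=c_2J_0$, which is excluded.

Choose $h_1\in H$ with $L(h_1)\ne0$, and $h_2\in H$ not proportional to $h_1$. For small $t>0$, consider the path
$$h=t(h_1\cos\omega+h_2\sin\omega),\qquad0\le\omega\le\pi.$$
Along it, $b(g_h)$ is continuous and has opposite signs at the endpoints. It therefore vanishes at some $h\neq0$.

Finally, $s>0$ at $\gamma$ because $J$ is not a multiple of $J_0$. By continuity, $s>0$ on the whole path when $t$ is small. Theorem 4.1 shows that $g_h$ is a blind spot. ∎

### Proof of Theorem 4.4

Theorem 4.1 holds along every convergent sequence $\tau_n$. With Theorem 4.2, this shows that the left-hand side for $\phi_{J_0}$ is at least the stated value. It remains to prove the upper bound.

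Fix $\sigma^2<N_0$, and let $p_g$ be the density of
$$(1-\epsilon)\,\mathcal N(0,\sigma^2\mathbf I)+\epsilon\,\mathcal N(0,\omega^2\mathbf I),\qquad\text{where }(1-\epsilon)\sigma^2+\epsilon\omega^2=1.$$
Convexity of the Fisher information gives $\mathcal I(g)\le\sigma^{-2}$. The entropy of a mixture is at most the average entropy of its components plus the entropy $H(\epsilon)$ of its weights. Thus
$$N(g)\le\sigma^{2(1-\epsilon)}\omega^{2\epsilon}e^{2H(\epsilon)/d}\longrightarrow\sigma^2\qquad\text{as }\epsilon\to0,$$
and $N(g)\le N_0$ for small $\epsilon$.

By translation invariance, the power at $\lambda=n^{-1/2}\tau$ is unchanged if the center is moved to $-n^{-1/2}\kappa\tau/\mathcal I(g)$. By [2, Theorem 2.1], the resulting family indexed by $\tau$ is locally asymptotically normal. Its score is $\kappa(r-\varphi_g/\mathcal I)U$ and its information matrix is $\kappa^2(1-1/\mathcal I)\mathbf I$.

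In such a family, the limit superior of the minimum power over $|\tau|=c$, at asymptotic level $\alpha$, is at most $\mathrm{pow}(\kappa^2c^2(1-1/\mathcal I))$; see [22, Section 13.5]. Here $1-1/\mathcal I\le1-\sigma^2$. Let $\sigma^2\uparrow N_0$. ∎

## Appendix D: Proofs of Theorems 5.1 and 5.2

**Lemma D.1.** *Let $\mathbf r=(r_{(1)},\dots,r_{(n)})$ be the order statistics of a sample from $\chi$. Put $e_i:=J_0(i/(n+1))-r_{(i)}$, and let $c$ be the residual of $e=(e_i)_i$ after orthogonal projection on $\mathbf r$. Then $|e|^2=O_P(\log n)$ and $\max_i|c_i|/|c|=o_P(1)$.*

*Proof.* Since $\chi$ is log-concave, $F(x):=J_0(1-e^{-x})$ is concave and increasing, with $F(0)=0$. Hence $F(x)\le C(1+x)$, and
$$|F(x)-F(y)|\le\min\{F(|x-y|),\ |x-y|F(y)/y\}.$$

Represent $r_{(i)}=F(V_i)$, where $V_i:=\sum_{l\le i}\mathcal E_l/(n+1-l)$ and the $\mathcal E_l$ are i.i.d. standard exponential. Put $x_i:=-\log(1-i/(n+1))$, so that $e_i=F(x_i)-F(V_i)$. Then
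$$0\le\mathrm EV_i-x_i\le\tfrac12\operatorname{Var}V_i,\qquad \operatorname{Var}V_i\le\frac{2i}{(n+1)(n+1-i)}.$$
Kolmogorov's inequality gives $\max_i|V_i-x_i|=O_P(1)$, and so $\max_i|e_i|=O_P(1)$.

As $F(x_i)/x_i\le Cn/i$, we also get $\mathrm Ee_i^2\le Cn/\{i(n+1-i)\}$. Summing gives $|e|^2=O_P(\log n)$. Consequently,
$$\max_i|c_i|\le\max_i|e_i|+|e|\,r_{(n)}/|\mathbf r|=O_P(1).$$

It remains to show that $|c|\to\infty$ in probability. For $0<\delta<1/2$,
$$|c|^2\ge\min_k\int_\delta^{1-\delta}\big(\sqrt n\,e_{\lceil nu\rceil}-k\,r_{(\lceil nu\rceil)}\big)^2du.$$
By weak convergence of the quantile process, the right-hand side converges in law to $\|\zeta_\delta\|^2$. Here $\zeta_\delta$ is the projection of $BJ_0'$ on the orthogonal complement of $J_0$ in $L^2[\delta,1-\delta]$, and $B$ is a Brownian bridge.

By Hoeffding's covariance identity, the variance of $\int_\delta^{1-\delta}BJ_0'J_0$ is at most $\operatorname{Var}(r^2/2)$. On the other hand,
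$$\int_0^1u(1-u)J_0'(u)^2du=\int_0^\infty\Psi(1-\Psi)/\chi=\infty,$$
because $(1-\Psi)/\chi\sim1/r$ at infinity. Thus $\mathrm E\|\zeta_\delta\|^2\to\infty$ as $\delta\to0$.

Let $\ell_k$ be the eigenvalues of the covariance operator of the centered Gaussian element $\zeta_\delta$. Then
$$\limsup_n\mathrm Ee^{-|c|^2}\le\prod_k(1+2\ell_k)^{-1/2}\le(1+2\mathrm E\|\zeta_\delta\|^2)^{-1/2}.$$
Let $\delta\to0$. ∎

### Proof of Theorem 5.1

For a configuration $z$, let $c(z)$ be the residual of $(J_0(R_i/(n+1)))_i$ after projection on $(|z_i|)_i$. Put $\tilde c:=\sqrt d\,c/|c|$ and
$$Y(z):=\sum_i\tilde c_i\frac{z_i}{|z_i|},\qquad T(z):=n^{-1/2}\sum_i\big(z_i,\ z_iz_i'-|z_i|^2\mathbf I/d\big).$$
The statistic $T$ takes values in the Euclidean space $\mathbb E$ of pairs formed by a vector and a traceless symmetric matrix. Let $m:=\dim\mathbb E$.

Since $\sum_i\hat Z_i=0$ and $\sum_i\hat d_i^2=nd$, we have $Y(\hat Z)=\hat W/\hat s$. We show that $Y(\hat Z)$ is asymptotically $\mathcal N(0,\mathbf I)$.

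*Step 1: a conditional representation.* Let $n\ge d+2$. For $i\ne l$, the ratio $\hat d_i^2/\hat d_l^2$ is a nonconstant rational function of the sample. So, almost surely, the $\hat d_i$ are positive and distinct, $c(\hat Z)\ne0$, and $Y$ is continuous at $\hat Z$.

Under normality, $\hat Z$ is independent of $(\bar Z,\hat\Sigma)$, and $T(Z)$ is a function of that pair. Put $\Xi:=\hat\Sigma+\bar Z\bar Z'$ and $\rho^2:=\operatorname{tr}\Xi/d$. By the Wishart formula, $(\bar Z,\Xi)$ has a bounded density, which is positive and continuous near $(0,\mathbf I)$. For fixed $n$ and small $\epsilon$, it follows that
$$\mathrm P(|T|\le\epsilon)\ge C^{-1}\epsilon^m,\qquad \mathrm P(|T|\le\epsilon,\ \rho^2\le\delta)\le C\delta\epsilon^m.$$
Thus, conditionally on $|T|\le\epsilon$, the pair $(\bar Z/\rho,\hat\Sigma/\rho^2)$ tends in probability to $(0,\mathbf I)$ as $\epsilon\to0$.

Now $Z_i=\bar Z+\hat\Sigma^{1/2}\hat Z_i$, and $Y$ is scale-invariant. Hence the conditional law of $Y(Z)$ tends to the law of $Y(\hat Z)$.

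Put $\Phi_n(y,\xi):=\mathrm E\exp\{\mathrm i\,y'Y(Z)+\mathrm i\,\xi\cdot T(Z)\}$. Whenever $\Phi_n(y,\cdot)$ and $\Phi_n(0,\cdot)$ are integrable, Fourier inversion gives
$$\mathrm Ee^{\mathrm iy'Y(\hat Z)}=\frac{\int_{\mathbb E}\Phi_n(y,\xi)\,d\xi}{\int_{\mathbb E}\Phi_n(0,\xi)\,d\xi}.\tag{D.1}$$

*Step 2: the pointwise limit.* Given the radii, the $U_i$ are i.i.d. uniform, and $(Y(Z),T(Z))$ is a sum of independent centered vectors. By Lemma D.1 and $\max_ir_i^2=o_P(\sqrt n)$, the summands are uniformly small in probability.

The conditional covariance of $Y$ is $\mathbf I$. That of $T$ tends to a positive definite limit $V$. The cross-covariance is zero: for the first component of $T$ because $\sum_i\tilde c_ir_i=0$, and for the second by parity. Lindeberg's theorem gives
$$\Phi_n(y,\xi)\to\exp\{-|y|^2/2-\xi\cdot V\xi/2\}.$$

*Step 3: domination.* We use the following elementary fact twice. Let $q\geq0$ be continuous, smaller than $1$ away from the origin, at most $1-c|x|^2$ near the origin, and polynomially decreasing at infinity. Then $q(x)\le(1+|x|^2)^{-\beta}$ for all small $\beta>0$.

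Let $\omega$ be the characteristic function of $(U,UU'-\mathbf I/d)$, for $U$ uniform on the sphere. As $d\ge2$, this vector ranges over a compact, connected, real-analytic manifold that lies in no affine hyperplane of $\mathbb E$. Such a manifold is of finite type, so smooth measures on it have polynomially decreasing Fourier transforms [25, Chapter VIII, Section 3.2]. The other conditions on $|\omega|$ follow from the absence of a supporting hyperplane containing the manifold and from connectedness. Hence, for some $\beta_1\in(0,d/4)$,
$$|\omega(x)|\le(1+|x|^2)^{-\beta_1}.$$

Write $\xi=(\xi_1,\xi_2)$. Given the radii, the characteristic function defining $\Phi_n$ equals $\prod_i\omega(x_i+y_i)$, where
$$x_i:=n^{-1/2}(r_i\xi_1,\,r_i^2\xi_2),\qquad y_i:=(\tilde c_iy,\,0).$$
We have $1+|x_i|^2/2\le(1+|x_i+y_i|^2)(1+|y_i|^2)$ and $\sum_i|y_i|^2=d|y|^2$. With $\underline r:=\min(r,r^2)$, independence of the radii therefore gives
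$$|\Phi_n(y,\xi)|\le e^{\beta_1d|y|^2}\Big[\mathrm E\Big(1+\frac{\underline r^2|\xi|^2}{2n}\Big)^{-\beta_1}\Big]^n\le e^{\beta_1d|y|^2}\Big(1+\frac{|\xi|^2}n\Big)^{-\beta_2n}$$
for some $\beta_2>0$. The last inequality is the elementary fact again, using $\mathrm E\underline r^{-2\beta_1}<\infty$.

The final bound decreases in $n$ and is integrable for large $n$. By dominated convergence, the ratio (D.1) tends to $e^{-|y|^2/2}$. The claim on the size follows from this and from Theorems 4.1 and 4.2. ∎

### Proof of Theorem 5.2

The vector field $x\mapsto(\nu+d)x/(\nu-2+|x|^2)$ is odd, bounded and rational, and its divergence is bounded and Lipschitz. Step 2 of Lemma B.1 applies with this field in place of $\hat h$. It gives
$$\hat W_f=n^{-1/2}\sum_i\{\varphi_f(r_i)-K_fr_i\}U_i+o_P(1),\qquad K_f:=\langle\varphi_f,\varphi_g\rangle.$$
As in Appendix B, $\hat v$ and $\hat\Gamma$ converge in probability to limits $v$ and $\Gamma$. The entries of $v$ are the values of $b$ for the scores $\varphi_f$ and $S=\Psi^{-1}\circ G$. The matrix $\Gamma$ is the Gram matrix of these scores after projecting out $r$. Since $\varphi_f$ is nonlinear, $\Gamma_{11}>0$.

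*Suppose that $\Gamma$ is invertible.* Then $g\neq\gamma$, and $\det\hat\Gamma>\varepsilon_n$ with probability tending to one. With $w:=\Gamma^{-1}v$, the score $w_1\varphi_f+w_2S$ has $b=s^2=q$, where $q:=v'\Gamma^{-1}v$. Theorem 4.2 gives $v_2>0$, so $q>0$.

The argument of Appendix B yields the $\chi^2_d$ limit and the efficacy $q/(1+q)$. By the Cauchy–Schwarz inequality, $q\ge v_l^2/\Gamma_{ll}$ for $l=1,2$. Thus $q/(1+q)\ge\max\{\eta_f,\eta_{J_0}\}$.

*Suppose that $\Gamma$ is singular.* Then $S=c_1r+c_2\varphi_f$, and $c_1>0$ because $S\to\infty$ while $\varphi_f$ is bounded. So $S$ is Lipschitz and $r$ has moments of all orders. Hence $\hat\Sigma-\mathbf I=O_P(n^{-1/2})$ and $\sum_i(\hat d_{(i)}-r_{(i)})^2=O_P(1)$.

The $S(r_i)$ form a sample from $\chi$, so Lemma D.1 gives
$$\sum_i\{J_i-c_1\hat d_i-c_2\varphi_f(\hat d_i)\}^2=O_P(\log n).$$
Therefore $\det\hat\Gamma=O_P((\log n)/n)$, and $Q_f^\#=Q_f$ with probability tending to one. The statistic $Q_f$ has a $\chi^2_d$ null limit and efficacy $\eta_f$.

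This covers $g=\gamma$, for which $c_2=0$. If $g\ne\gamma$, then $c_2\ne0$ and $\eta_f=\eta_{J_0}$, because (2.1) is unchanged when the score is rescaled or a multiple of $r$ is added to it. ∎
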